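# Contraction and Leak Impose Sharp Limits on How Spiking Networks Track Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neural network (SNN) that runs on an endless stream should (i) stay accurate when the input moves quickly and (ii) spend spikes in proportion to that movement. Oh & Lee (2026) showed that contractive leaky integrate-and-fire networks track their firing-rate networks. Their bound gives error $O(\sqrt\delta)$ for inputs that move by $\delta$ per tick. We prove sharp worst-case limits on both goals, for discrete-time soft-reset neurons with linear input encoders.

First, let a contractive leaky network with $k$ time constants, a linear readout and bounded gain track a single ReLU. Whatever its width, the larger of its error and its rounding jitter is $\Omega(\delta^{k/(k+1)})$. With exponential synapses, this exponent is attained for every feedforward ReLU network.

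Second, let the synapses be instantaneous and let no leak-free neuron lie on a feedback loop. If any decoder tracks a continuous function better than a constant does, the network emits $\Omega(1/\log(1/v))$ spikes per tick on some stream of speed $v$, as $v\to0$. This order is also attained.

Both limits can be passed at loop gain exactly one. Five leak-free neurons per unit track any fixed feedforward ReLU network with any error $\epsilon\ge C\delta$, using $O(v/\epsilon)$ spikes per tick, which is the optimal order.

## 1 Introduction

The appeal of spiking computation for always-on sensing is that a slowly changing scene should be cheap to follow. Oh & Lee (2026) pursue this goal through ANN-to-SNN conversion. Their framework, LIF-Stream, replaces each clipped-ReLU unit with a leaky integrate-and-fire (LIF) neuron and never resets the network. Under a contraction condition $\gamma<1$, they bound the tracking error by a jitter of order $1/\tau$ and a lag of order $\tau\delta$. Here $\tau$ is the membrane time constant and $\delta$ is the speed of the target. They also show that an isolated leak-free (IF) neuron accumulates *charge debt* and cannot track, and they recommend leaky neurons for incremental computation.

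This leaves two questions open. The best $\tau$ gives error of order $\sqrt\delta$. Could a wider network, a mixture of time constants or a better filter cancel the lag? And is the computation incremental in its energy, so that the number of spikes scales with the change in the input?

We first answer the accuracy question for contractive networks (Section 2.1). The obstruction is that their response to a fast oscillation barely depends on the level around which the input oscillates. A ReLU must pass the oscillation on one side of its kink and block it on the other. Applying this observation at every scale gives the exponent $k/(k+1)$ for $k$ time constants, when the readout is linear, the gain is bounded and the jitter is counted as error. A new conversion attains this exponent. For LIF-Stream on any fixed contractive network with a non-affine output, the error itself is $\Omega(\sqrt\delta)$.

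We then answer the energy question for networks with instantaneous synapses, allowing arbitrary sizes, weights, leaks and decoders (Section 2.2). Unless some leak-free neuron lies on a feedback loop, slowing the stream reduces the worst-case spike rate at most logarithmically. This covers every leaky network and every feedforward network in the model.

Finally, we show that these boundaries are exact (Section 3). A conversion with loop gain one, ordinary neurons and binary spikes has error $O(\delta+1/\tau)$. Without leak, its spike count is at most proportional to the total variation of the stream. Thus, among networks with a common leak, incremental tracking is possible exactly when the leak vanishes and the loop gain is allowed to reach one.

## 2 Tracking Limits of Spiking Neural Networks

Absolute values and inequalities of vectors and matrices are entrywise. We write $\rho$ for the spectral radius, $z^+=\mathrm{ReLU}(z)$, $\operatorname{osc}=\sup-\inf$, and $*$ for causal convolution in time. The Heaviside function has $\mathbb H(0)=1$.

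**Networks.** A *standard network* has $d$ soft-reset neurons with pre-firing potentials
$$u_i(t)=\alpha_i\big(u_i(t-1)-s_i(t-1)\big)+\sum_jJ_{ij}s_j(t-1)+I_i(t),\qquad s_i(t)=\mathbb H\big(u_i(t)-1\big).\tag{1}$$
Here $\alpha_i=1-1/\tau_i\in[0,1]$, and neuron $i$ is *leak-free* if $\alpha_i=1$. The input enters through a linear encoder $I_i=b_i+\psi_i*x$ with $\sum_l l|\psi_i(l)|<\infty$. This contains the model of Oh & Lee and their three float encoders. A *decoder* is any rule that computes an output $\hat f(t)$ from the spike history up to time $t$.

**Streams and costs.** A *stream* is a sequence $x(t)\in[-1,1]^m$ that vanishes for $t\le0$. It has *speed* $v$ if $\|x(t)-x(t-1)\|_\infty\le v$ for all $t$. A *static scene* is an eventually constant stream. The error in tracking $f$ at speed $\delta$, and the spike rate at speed $v$, are
$$\epsilon=\sup_{\text{speed }\delta}\ \limsup_{t\to\infty}\big|\hat f(t)-f(x(t))\big|,\qquad r(v)=\sup_{\text{speed }v}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\sum_is_i(t).$$
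We call the tracking *incremental* if $r(v)=O(v)$. Scalar inputs suffice for our lower bounds.

### 2.1 Theoretical Analysis of Accuracy

For accuracy we also allow arbitrary synaptic filters and delays. Each neuron has a *trace* $n_i$, which is $\tau_i$ times its exponentially averaged firing rate, and a *drive* $D_i$:
$$n_i^-(t)=\alpha_in_i(t-1),\qquad s_i=\mathbb H(D_i-n_i^--1),\qquad n_i=n_i^-+s_i,\tag{2}$$
$$D_i=\beta_i+g_i*x+\sum_jK_{ij}*n_j^-,\qquad \hat f=c_0+\sum_jL_j*n_j.\tag{3}$$
We call this a *filtered network* if $0<\alpha_i<1$ and all kernels are absolutely summable. Initial histories are bounded and nonnegative. The drive may include an extra term that vanishes as $t\to\infty$.

Every standard network with $0<\alpha_i<1$ has dynamics of this form. Indeed $u_i=D_i-n_i^-$, where $K_{ij}$ has generating function $\frac{J_{ij}}{\alpha_j}\frac{1-\alpha_j\zeta}{1-\alpha_i\zeta}$. For a common leak $\alpha\in(0,1]$ this is simply $K=J/\alpha$.

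Put $V_{ij}=\|K_{ij}\|_1$. The *loop gain* is $\gamma=\rho(V)$, and the network is *contractive* if $\gamma<1$. Feedforward networks have $\gamma=0$, and the condition of Oh & Lee is $\|V\|_\infty<1$. For a contractive network let $G=(\mathbf I-V)^{-1}$, $c_j=\|L_j\|_1$ and $\bar g_i=|\sum_lg_i(l)|$, and define
$$Q=c^\top G\mathbf 1\quad\text{(jitter)},\qquad\qquad\kappa=\max\{1,\ c^\top G^2\bar g\}\quad\text{(gain)}.$$
The jitter bounds the effect on the output of a one-spike rounding error at every neuron. For LIF-Stream with $\|V\|_\infty$ bounded away from one, and bounded row sums in the input and readout weights, $Q=O(1/\tau)$ and $\kappa=O(1)$ at any width.

The *fluid network* replaces the binary spike in (2) with a value in $[0,1]$:
$$n_i=\operatorname{med}\{n_i^-,\ D_i,\ n_i^-+1\},\tag{4}$$
where med is the median. Its output is asymptotically within $Q$ of the spiking output (Lemma B.1). Our key lemma says that its fast response hardly depends on a constant offset in the input. Complete proofs of all results are in Appendix B.

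**Lemma 2.1 (Offset blindness).** *Drive the fluid version of a contractive filtered network with a $P$-periodic scalar input $x$, and with $x-a$, where $a>0$. Let $\bar f,\bar f'$ be the outputs of $P$-periodic solutions, and let $p=G^\top c$. Then*
$$\operatorname{osc}(\bar f-\bar f')\le\sum_ip_i\min\Big\{2\tau_i,\ \frac{aP}{\tau_i}(G\bar g)_i\Big\}.$$

A *kink* is a function on $[-1,1]$ of the form $\mathrm{ReLU}(x)$ plus an affine function. Up to rescaling, every non-affine ReLU network computes a kink along some segment.

**Theorem 2.2 (Accuracy barrier).** *Let a contractive filtered network of any size, with $k$ distinct time constants, track a kink with error $\epsilon$ at speed $\delta\le1$. Then $R=\max\{\epsilon,Q\}$ satisfies*
$$R\ \ge\ \frac1{120}\Big(\frac\delta\kappa\Big)^{k/(k+1)}.$$
*If $k=1$ and $R\le1/30$, then on some static scene the network emits at least $\delta/(600\kappa R^2)$ spikes per tick.*

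*Proof sketch.* Apply triangle waves of height $a$ on the two sides of the kink. The difference of the outputs must oscillate by about $a$. By Lemma 2.1, neurons with $\tau_i\gg\kappa a/\delta$ are too slow to produce this difference, and neurons with $\tau_i\ll a/R$ have too little range. Every scale $a$ between $R$ and $1$ therefore needs a time constant between these two values. One time constant serves scales spanning a factor $O(\kappa R/\delta)$, so $(\kappa R/\delta)^k\gtrsim1/R$. ∎

For a fixed network with one time constant, the jitter is itself $O(\epsilon)$.

**Corollary 2.3 (The square-root law is exact).** *Fix a clipped-ReLU network whose weights satisfy $\rho(|W|)<1$, and whose output, an affine function of its activations, is not affine in $x$. There is $c_*>0$ such that its LIF-Stream conversion has error at least $c_*\sqrt\delta$ at every speed $\delta\le1$. This holds for every $\tau\in(1,\infty)$ and every stable linear input filter with unit static gain.*

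Additional time constants help by exactly the amount that Theorem 2.2 permits.

**Theorem 2.4 (Matching conversion).** *Fix a feedforward ReLU network and $k\ge1$. For all small $\delta$, it is tracked at speed $\delta$ by a feedforward filtered network with $k$ time constants and $2^k-1$ neurons per unit, for which $\kappa=O(1)$ and $\epsilon,Q=O(\delta^{k/(k+1)})$. Each synaptic current has one instantaneous and one exponentially decaying component.*

*Proof sketch.* A slow neuron, shifted down by its lag $\lambda$, gives a signal $y$ with $z^+-\lambda\le y\le z^+$. Then $z^+=\max\{y,z,0\}$. The two maxima need only two ReLUs with outputs below $\lambda$, which faster neurons compute recursively. ∎

### 2.2 Theoretical Analysis of Spike Cost

A network might escape Theorem 2.2 through high gain, precise spike timing or a nonlinear decoder. The next theorem allows all three. Draw an edge $j\to i$ when $J_{ij}\ne0$. A self-connection counts as a cycle, but the reset does not.

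**Theorem 2.5 (Energy barrier).** *Let a standard network, with any decoder, track a continuous $f:[-1,1]\to\mathbb R$ at some positive speed with error $\epsilon<\frac12\operatorname{osc}f$. Suppose that either*

*(i) no leak-free neuron lies on a directed cycle, or*

*(ii) all neurons are leak-free, and the entrywise positive part of $J$ has $\rho(J^+)<1$.*

*Then $\liminf_{v\to0}r(v)\log(1/v)>0$.*

*The order is sharp. For each $\epsilon\in(0,1)$, some feedforward leaky network and decoder track ReLU with error at most $\epsilon$ at speed $\epsilon/3$, with $r(v)=O(1/\log(1/v))$.*

The accuracy hypothesis asks only that the decoder beat the best constant output.

*Proof sketch.* Suppose the spike rate is smaller. Then every input-sensitive leaky neuron rests strictly below threshold, so on slow streams it can fire only shortly after another spike. A leaky loop must then either sustain a fixed positive rate or die out. A leak-free neuron outside all loops stops firing once its presynaptic neurons do. Hence every slow stream causes finitely many spikes, and some stream leaves the network unable to notice any further slow change. ∎

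## 3 Using Critical Feedback to Process Streams Incrementally

We now pass both barriers. The reference network is
$$h=\mathrm{ReLU}(Wh+\xi),\qquad\xi=Fx+b,\qquad\rho(|W|)<1,\qquad\Gamma=(\mathbf I-|W|)^{-1}.$$
It includes all feedforward ReLU networks. It also includes the contractive clipped-ReLU networks of Oh & Lee. Writing $\mathrm{ReLU1}(z)=1-(1-z^+)^+$ doubles the number of units and replaces $\rho(|W|)$ with its square root.

**The conversion.** Fix a common leak $\alpha\in(0,1]$ and a quantum $q_i>0$ for each unit. Unit $i$ receives five neurons with traces $n_1,\dots,n_5$. Its output and normalized input are
$$\hat h_i=q_i(n_3+n_4-n_5),\qquad z=(W\hat h^-+\xi)_i/q_i,$$
where $\hat h^-$ is formed from the traces $n^-$. The firing rules are as follows.

| Neuron | Fires when | Role |
|---|---|---|
| 1 | $z-(n_1^--n_2^-)\ge1$ | signals a rise of $z$ |
| 2 | $z-(n_1^--n_2^-)\le-1$ | signals a fall of $z$ |
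| 3 | $n_1^--n_3^--n_4^-\ge\frac12$ | keeps $n_3+n_4$ up with $n_1$ |
| 4 | $n_2^--n_3^--n_4^-\ge\frac12$ | keeps $n_3+n_4$ up with $n_2$ |
| 5 | $n_2^--n_5^-\ge\frac12$ | follows $n_2$ with the same delay |

Thus $n_1-n_2$ follows $z$, and $\hat h_i/q_i$ follows $\max\{n_1,n_2\}-n_2=(n_1-n_2)^+$.

Each rule has the form (2), so this is a standard network with $J=\alpha K$. Neurons 1 and 2 receive the external currents $\pm\Delta\xi_i/q_i$, where
$$\Delta\xi(t)=\xi(t)-\alpha\xi(t-1).$$
This is the lookahead encoder of Oh & Lee. Neurons 3–5 receive the bias $(1-\alpha)/2$.

At time $0$ there are no spikes and $n^-=n$. We take $z$ from the reference network at $x=0$ and pre-charge $n_1=z^+$, $n_2=n_5=(-z)^+$, $n_3=|z|$ and $n_4=0$.

**Theorem 3.1 (Critical conversion).** *Let $h(t)$ be the reference activation at $x(t)$.*

*(a) On every stream, unit $i$ emits at most $\frac3{q_i}\big[\Gamma\sum_{t=1}^{T}|\Delta\xi(t)|\big]_i$ spikes in the first $T$ ticks.*

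*(b) If $|W|q+|\Delta\xi(t)|\le q$ for all $t$, then $|\hat h(t)-h(t)|\le4\Gamma q$ for all $t$.*

*(c) Assume also that $\alpha=1$ and $|W|q\le q/50$. Suppose some sequence stays within $q_i/8$ of the true pre-activation $(Wh+\xi)_i$ on $[0,T]$ and changes its value $N$ times. Then unit $i$ emits at most $8N$ spikes by time $T$.*

*(d) If the reference network is feedforward, the loop gain is exactly $1$.*

Part (c) compares each unit, stream by stream, with a code that knows the future and sends real numbers. In a feedforward network its extra condition on $q$ is met by letting the quanta grow geometrically with depth.

**Corollary 3.2 (Optimal incremental tracking).** *Let $f$ be an affine function of $h$. There is a constant $C$, depending only on the reference network and $f$, such that for every $\epsilon\ge C(\delta+1/\tau)$, suitable quanta give error at most $\epsilon$ at speed $\delta$ and*
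$$r(v)\le C\,\frac{v+1/\tau}{\epsilon}.$$
*Conversely, any network and decoder that track ReLU with error at most $\epsilon\in(0,\frac13]$ at speed $\delta$ have $r(v)\ge v/(4\epsilon)$ for $v\le\min\{\delta,\epsilon\}$.*

**The threshold is loop gain one.** Take $\tau=1/\delta$ and $\epsilon=\Theta(\delta)$. The conversion has one time constant, a fixed matrix $K$, input gains $O(1/\delta)$ and readout weights $O(\delta)$. Under the same scaling, any fixed matrix with $\gamma<1$ has $Q=O(\delta)$ and $\kappa=O(1)$. By Theorem 2.2 its error on a kink is $\Omega(\sqrt\delta)$.

**Feedback repays charge debt.** When the input falls, neuron 1 accumulates debt, just as an isolated IF neuron does. Each resulting spike of neuron 2 returns one full threshold of charge to it. The debt stays bounded without leak, so we may take $\tau=\infty$. Then $r(v)=O(v/\epsilon)$, and every static scene costs finitely many spikes.

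## 4 Related Works

**ANN-to-SNN Conversion.** Rueckauer et al. (2017) and Xiao et al. (2021) relate steady-state firing rates to feedforward and equilibrium ReLU networks. The closest work is Oh & Lee (2026), from which we take the tracking problem, the trace form of the dynamics and the contraction condition. Their impossibility result concerns an isolated IF neuron, whereas Theorems 2.2 and 2.5 concern whole classes of networks. Perez-Nieves et al. (2021) find empirically that diverse time constants help learning. Theorems 2.2 and 2.4 quantify their value for tracking.

**SNN Theories.** Spike-coding networks track signals through fast recurrent connections (Boerlin et al., 2013; Mancoo et al., 2020). Our neurons 1 and 2 form such a network in one dimension. Moser & Lunglmayr (2024) bound the output of one signed LIF neuron by the $\ell_1$ norm of its input, and prove extremal sparsity for the leak-free neuron. Theorem 3.1(a) uses their telescoping argument. Wang (2026) relates a firing floor to representational load, while our floors already arise for one scalar.

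The contraction argument for (4) follows the theory of reflection maps (Harrison & Reiman, 1981). Lemma 2.1 is related to the classical fact that a steady plastic cycle forgets its initial state (Frederick & Armstrong, 1966).

**Incremental Computation of Neural Activations.** Counter networks (Binas et al., 2016), sigma-delta networks (O'Connor & Welling, 2017) and ST-BIF neurons (You et al., 2024) transmit activation changes through signed or graded events and custom neuron state. Computing ReLU from two monotone counts is the dual-rail method of chemical computation (Chen et al., 2014; Vasic et al., 2022). Our five-neuron unit combines these ideas, and its role is to show that the hypotheses of the two barriers are tight. We know of no earlier form of either barrier or of Theorem 2.4.

## 5 Conclusion

Leak and contraction make spiking networks forget their past, and we have determined what this costs on a stream. With bounded gain, a linear readout and jitter counted as error, $k$ time constants give accuracy exponent exactly $k/(k+1)$. With instantaneous synapses and no leak-free feedback, the worst-case spike rate falls at best like $1/\log(1/v)$. Leak-free loops of gain one make both the error and the spike rate linear in the speed of the stream.

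# Technical Appendices

## A Discussions and Limitations

**Role of the jitter.** A bound independent of width must involve a quantity like $Q$. Take $d$ nearly memoryless neurons with thresholds $j/d$ and readout weights $1/d$. They track ReLU with error $O(1/d)$ at any speed, but they have $Q=1$.

**Constants.** All bounds concern worst-case streams. The quantities $Q$, $\kappa$ and $\Gamma$ use absolute weights and can grow exponentially with depth. The constant in Theorem 2.5 depends on the network, so that theorem describes slow streams asymptotically. We do not determine the sharp dependence on $1-\gamma$ near the threshold.

**Hardware.** We count spikes, not encoder or synaptic operations, and we report no experiments. The leak-free conversion assumes exact weights and reliable spike delivery, since a lost spike is never forgotten. Nonlinear encoders such as event cameras lie outside the model.

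## B Mathematical Proofs

We repeatedly use the following fact. If $V\ge0$, $\rho(V)<1$ and $y\le Vy+w$, then $y\le(\mathbf I-V)^{-1}w$.

### B.1 Comparison with the fluid network

The map $\phi(y,D)=\operatorname{med}\{y,D,y+1\}$ is nondecreasing in both arguments, and $\phi(y+a,D+a)=\phi(y,D)+a$. Hence
$$\phi(y,D)-\phi(y',D')\ \text{ lies between }\ y-y'\ \text{ and }\ D-D'.\tag{5}$$
For a vector $\eta\ge0$, call a bounded sequence $n$ an *$\eta$-solution* if, for large $t$, it satisfies (4) with each $D_i$ perturbed by a term whose absolute value has limit superior at most $\eta_i$.

**Lemma B.1.** *In a contractive filtered network:*

1. *The spiking traces form a $\mathbf 1$-solution.*
2. *If $n,n'$ are $\eta$- and $\eta'$-solutions for bounded inputs that eventually agree, then $\limsup|n-n'|\le G(\eta+\eta')$.*
3. *For each $P$-periodic input on $\mathbb Z$, equation (4) has a $P$-periodic solution. Every periodic solution has $0\le n_i\le\tau_i$.*

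*Proof.* (1) The traces are bounded because $\alpha_i<1$. If $s_i=1$, then $D_i\ge n_i^-+1$ and (4) holds. If $s_i=0$, then $D_i-1<n_i^-$, and (4) holds with $D_i-1$ in place of $D_i$.

(2) Let $y_i=\limsup|n_i-n_i'|<\infty$. By (5) and the summability of the kernels,
$$y_i\le\max\{\alpha_iy_i,\ (Vy+\eta+\eta')_i\}.$$
Since $\alpha_i<1$, this gives $y\le Vy+\eta+\eta'$.

(3) The right side of (4) maps the $P$-periodic sequences with $0\le n_i\le\tau_i$ continuously into themselves, because $\alpha_i\tau_i+1=\tau_i$. Brouwer's theorem gives a solution. For any periodic solution, the bounds follow from $\alpha_in_i(t-1)\le n_i(t)\le\alpha_in_i(t-1)+1$. ∎

### B.2 Proof of Lemma 2.1

Let $e=n-n'$ and $w=D-D'$ be the differences between the two solutions. Then $w_i$ equals $\sum_jK_{ij}*e_j^-$ plus a constant of absolute value $a\bar g_i$. By (5), $e_i(t)$ lies between $\alpha_ie_i(t-1)$ and $w_i(t)$. Taking suprema in time gives
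$$\|e_i\|_\infty\le\|w_i\|_\infty\le a\bar g_i+\sum_jV_{ij}\|e_j\|_\infty,\qquad\text{so}\qquad\|e_i\|_\infty\le a(G\bar g)_i.$$

Fix $i$ and put $\mu=\|e_i\|_\infty/\tau_i$. Let $e_{\min},e_{\max},w_{\min},w_{\max}$ be the extreme values of $e_i$ and $w_i$. At every tick,
$$\min\{e_i(t-1),w_{\min}\}-\mu\ \le\ e_i(t)\ \le\ \max\{e_i(t-1),w_{\max}\}+\mu.$$
Follow $e_i$ from a minimum to a maximum in $l\le P$ ticks, and back in $P-l$ ticks. This yields
$$e_{\max}\le\max\{e_{\min},w_{\max}\}+l\mu,\qquad e_{\min}\ge\min\{e_{\max},w_{\min}\}-(P-l)\mu.$$
If $e_{\min}\ge w_{\max}$ or $e_{\max}\le w_{\min}$, one of these gives $\operatorname{osc}e_i\le P\mu$. Otherwise we subtract them. In every case $\operatorname{osc}e_i\le\operatorname{osc}w_i+P\mu$.

The constant part of $w_i$ does not oscillate, so $\operatorname{osc}w_i\le\sum_jV_{ij}\operatorname{osc}e_j$. Also $\operatorname{osc}e_i\le2\tau_i$ by Lemma B.1. Therefore
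$$\operatorname{osc}e_i\le\sum_jV_{ij}\operatorname{osc}e_j+\min\Big\{2\tau_i,\ \frac{aP}{\tau_i}(G\bar g)_i\Big\}.$$
Apply $G$, and use $\operatorname{osc}(\bar f-\bar f')\le\sum_jc_j\operatorname{osc}e_j$. ∎

### B.3 Proof of Theorem 2.2

**Test streams.** Let $a\le1$ be a positive multiple of $\delta$. Let $x$ be the triangle wave between $0$ and $a$ with steps $\pm\delta$ and period $P=2a/\delta$, and let $x'=x-a$. Each eventually agrees with a stream of speed $\delta$.

By Lemma B.1, the periodic fluid outputs are within $\epsilon+Q\le2R$ of $f(x)$ and $f(x')$ asymptotically. By periodicity this holds at all times. Since $f$ is a kink, $f(x(t))-f(x'(t))$ equals $x(t)$ plus a constant. Hence
$$a\le8R+\operatorname{osc}(\bar f-\bar f').\tag{6}$$

Take $a=\delta$, so that $P=2$. A fluid trace in $[0,\tau_i]$ changes by at most $1$ per tick, so the last term of (6) is at most $2c^\top\mathbf 1\le2Q$. Thus $\delta\le10R$.

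**Consecutive time constants.** List the distinct time constants as $\tau_{(1)}<\dots<\tau_{(k)}$, and set $\tau_{(0)}=1$ and $\tau_{(k+1)}=\infty$. Fix $0\le j\le k$. In Lemma 2.1, use the first entry of the minimum when $\tau_i\le\tau_{(j)}$ and the second otherwise. Since $\sum_ip_i=Q$ and $\sum_ip_i(G\bar g)_i\le\kappa$, inequality (6) gives
$$a\le10R\,\tau_{(j)}+\frac{2\kappa a^2}{\delta\,\tau_{(j+1)}}.$$
Suppose $30R\tau_{(j)}\le1$. As $\delta\le10R$, we can choose a multiple $a$ of $\delta$ in $[20R\tau_{(j)},\,30R\tau_{(j)}]$. The first term is then at most $a/2$, so
$$\tau_{(j+1)}\le\frac{4\kappa a}\delta\le B\,\tau_{(j)},\qquad B=\frac{120\kappa R}\delta\ge1.\tag{7}$$
This is impossible for $j=k$. Let $j\le k$ be the first index with $30R\tau_{(j)}>1$. By (7), $\tau_{(j)}\le B^j\le B^k$. Hence $1<120RB^k$, which is $(120R)^{k+1}>(\delta/\kappa)^k$.

**Static cost.** Let $k=1$ and $R\le1/30$. Then (7) with $j=0$ gives $\tau\le120\kappa R/\delta$. Since $f(1)+f(-1)-2f(0)=1$, some $x_*\in\{-1,0,1\}$ has $|f(x_*)-c_0|\ge1/4$. On a stream of speed $\delta$ that settles at $x_*$, we eventually have $|\hat f-c_0|\ge1/5$.

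If neuron $j$ fires $N_j$ times by time $T$, then $\sum_{t=1}^Tn_j(t)\le\tau N_j+O(1)$. Since $c_j\le Q\le R$,
$$T/5\le\tau\sum_jc_jN_j+o(T)\le\tau R\sum_jN_j+o(T).$$
The spike rate is therefore at least $1/(5\tau R)\ge\delta/(600\kappa R^2)$. ∎

### B.4 Proof of Corollary 2.3

All constants here depend only on the fixed network. Its output $f$ is continuous, piecewise affine and not affine. So some segment has exactly one breakpoint of $f$, at its midpoint. Restrict to streams that move to this midpoint and then stay on the segment. Rescaling the input and output turns $f$ into a kink, and the earlier input contributes only a vanishing term to the drives.

In LIF-Stream, $K=W$, $\bar g=O(\tau)$, and the readout is instantaneous in the traces with $c=O(1/\tau)$. Thus $\kappa=O(1)$ and $Q=O(1/\tau)$. By Theorem 2.2 it suffices to show that $\epsilon=\Omega(1/\tau)$.

Put $Y=\hat f-c_0$. The quantity $Y(t)-\alpha Y(t-1)$ is a fixed linear function of $s(t)$, so it takes at most $2^d$ values. On a static scene at $x_*$, it is asymptotically within $2\epsilon$ of $(f(x_*)-c_0)/\tau$. Thus $2^d$ intervals of length $4\epsilon$ cover an interval of length $\operatorname{osc}f/\tau$. This gives $\epsilon\ge\operatorname{osc}f/(2^{d+2}\tau)$. ∎

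### B.5 Proof of Theorem 2.4

**An ideal circuit.** For time constants $\tau_{(1)},\dots,\tau_{(k)}$ chosen below, with leaks $\alpha_{(j)}$, define on bounded sequences
$$\mathcal P_jz(t)=\sup_{l\ge0}\alpha_{(j)}^l\,z(t-l)^+=\max\{z(t),\ \alpha_{(j)}\mathcal P_jz(t-1)\}.$$
If $z$ has speed $v$, so does $\mathcal P_jz$, being a supremum of sequences of speed $v$. Since $l\alpha_{(j)}^l\le\tau_{(j)}$, we also have
$$z^+\le\mathcal P_jz\le z^++\tau_{(j)}v.\tag{8}$$
Define $\mathcal R_1=\mathcal P_1$ and, for $j\ge2$,
$$y=\mathcal P_jz-\lambda_j,\qquad w=y+\mathcal R_{j-1}(z-y),\qquad\mathcal R_jz=w+\mathcal R_{j-1}(-w).$$
The operator $\mathcal R_k$ contains $2^k-1$ operators $\mathcal P_j$. Replace every ReLU of the network with $\mathcal R_k$.

On a stream of speed $\delta$, every signal in this circuit has speed $v=M\delta$. The constant $M$ depends only on the network and $k$, and not on the time constants or the offsets $\lambda_j$. Let $A-1$ bound the absolute pre-activations of the original network, and set
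$$q=\big(2A(2v)^k\big)^{1/(k+1)},\qquad\tau_{(j)}=\Big(\frac q{2v}\Big)^j,\qquad\lambda_j=\tau_{(j)}v=\frac{q\tau_{(j-1)}}2.$$
Then $q\tau_{(k)}/2=A$, and $q>2v$ for small $\delta$.

**Accuracy of the circuit.** We claim that if the input of $\mathcal R_j$ satisfies $z\le q\tau_{(j)}/2$, then
$$z^+\le\mathcal R_jz\le z^++2^{j-2}q,$$
and every $\mathcal P_l$ inside it has input at most $q\tau_{(l)}/2$.

For $j=1$ this is (8). For $j\ge2$, (8) gives $z^+-\lambda_j\le y\le z^+$, so $z-y\le\lambda_j$. By induction,
$$0\le w-\max\{y,z\}\le2^{j-3}q.$$
In particular $-w\le\lambda_j$, and induction gives $0\le\mathcal R_jz-w^+\le2^{j-3}q$. Since $\max\{y,z,0\}=z^+$, the claim follows.

Now induct over the layers. The error in each layer is $O(q)$, so for small $\delta$ the next inputs stay below $A$ and the claim applies again.

**The spiking network.** For each $\mathcal P_l$ in the circuit, its input $z$ satisfies
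$$z(t)-\alpha_{(l)}\mathcal P_lz(t-1)\le z(t)-\alpha_{(l)}z(t-1)\le v+q/2\le q.$$
Hence $\tilde n=\mathcal P_lz/q$ satisfies (4) with drive $z/q$. This drive is an affine function of $x(t)$ and of the upstream values $\tilde n(t)$.

Replace each $\mathcal P_l$ with a spiking neuron whose drive is the same function of $x(t)$ and of the upstream traces $n^-(t)$. Use the same readout. The matrix $K$ is nilpotent and independent of $\delta$, the input weights are $O(1/q)$, and the readout weights are $O(q)$. Thus $\kappa=O(1)$ and $Q=O(q)$.

Since $0\le\tilde n-\tilde n^-\le\mathbf 1$, the ideal traces form a $V\mathbf 1$-solution of this network. Lemma B.1 gives $\limsup|n-\tilde n|=O(1)$. Hence $\epsilon=O(q)=O(\delta^{k/(k+1)})$.

Finally, the current from neuron $j$ to neuron $i$ is $K_{ij}\big(n_j^-(t)-\alpha_in_j^-(t-1)\big)$. It is a linear combination of $s_j(t-1)$ and $n_j(t-1)$, as asserted. ∎

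### B.6 Proof of Theorem 2.5

Suppose that $\liminf_{v\to0}r(v)\log(1/v)=0$. Since $r$ is nondecreasing, $r(v)\to0$. Every value $x_*\in[-1,1]$ can be reached at arbitrarily low speed. So there are static scenes at $x_*$ with arbitrarily small spike rate.

**Step 1: leak-free neurons.** Let $\alpha_i=1$ and $\psi_i^0=\sum_l\psi_i(l)$. The moment condition gives, on every stream,
$$\sum_{t=1}^TI_i(t)=\sum_{t=1}^T\big(b_i+\psi_i^0x(t)\big)+O(1).$$
Suppose $b_i+\psi_i^0x_*>0$ for some $x_*$. On a static scene at $x_*$ with small enough spike rate, $u_i\to\infty$. Neuron $i$ then eventually fires at every tick, a contradiction. Hence the cumulative external current of every leak-free neuron is bounded above on every stream.

**Step 2: leaky neurons.** Let $\alpha_i<1$. Write $u_i=\beta_i+g_i*x+e_i$, where $\beta_i=\tau_ib_i$ and $g_i$ is the convolution of $\psi_i$ with $(\alpha_i^l)_{l\ge0}$. Then $\sum_ll|g_i(l)|<\infty$, and
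$$e_i(t)=\alpha_i\big(e_i(t-1)-s_i(t-1)\big)+\sum_jJ_{ij}s_j(t-1).$$
So $|e_i|\le B$ for a constant $B$ independent of the stream. After $l$ ticks in which neither $i$ nor its presynaptic neurons fire, $|e_i|\le B\alpha_i^l$.

Put $g_i^0=\sum_lg_i(l)$. A stream with spike rate below $1/l$ has arbitrarily late runs of $l$ silent ticks. Applying this to static scenes and letting $l\to\infty$ gives $\beta_i+g_i^0x_*\le1$ on $[-1,1]$.

We claim that the inequality is strict on $(-1,1)$ whenever the kernel $g_i$ is nonzero. Otherwise $g_i^0=0$ and $\beta_i=1$. The Fourier transform of $g_i$ is continuous and not identically zero. So it is nonzero at some rational multiple $\omega$ of $\pi$ in $(0,\pi)$.

Take $x(t)=\frac v2\sin(\omega t)$ for $t\ge0$, a stream of speed $v$. Then $(g_i*x)/v$ approaches a fixed nonzero periodic sequence of mean zero. So for some $c_1>0$ independent of $v$, we eventually have $g_i*x\ge c_1v$ once per period. Neuron $i$ fires at such a time if the preceding $l$ ticks were silent and $B\alpha_i^l\le c_1v$. Late silent runs therefore have length $O(\log(1/v))$. This gives $r(v)=\Omega(1/\log(1/v))$, a contradiction, and the claim follows.

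**Step 3: slow streams cause finitely many spikes.** Choose $\lambda<1$ such that $f$ oscillates by more than $2\epsilon$ on $[-\lambda,\lambda]$. Call a stream *slow* if it stays in this interval and has speed $v$. On such a stream, $|g_i*x-g_i^0x|\le v\sum_ll|g_i(l)|$. By Step 2 there is $\mu>0$ such that, for all small $v$,
$$\beta_i+g_i*x\le1-\mu$$
on slow streams, for every leaky neuron with $g_i\ne0$. Fix $l\ge2$ with $B\alpha_i^l<\mu$ for all leaky $i$. Then fix such a small $v$, below the tracking speed, with $r(v)<1/l$.

*Case (i).* Suppose a slow stream causes infinitely many spikes. Take a strongly connected component $\mathcal C$ that fires infinitely often, while all components upstream of it eventually stop.

If $\mathcal C$ contains a leak-free neuron, then it is that single neuron, with no self-connection. By Step 1 its potential is at most a constant minus its own spike count. So it fires finitely often, a contradiction.

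Otherwise all neurons of $\mathcal C$ are leaky. Since $r(v)<1/l$, a run of $l$ silent ticks occurs after the upstream components have stopped. We show by induction that $\mathcal C$ stays silent afterwards.

- If $g_i\ne0$, then $u_i\le1-\mu+B\alpha_i^l<1$.
- If $g_i=0$ and $\alpha_i>0$, then $u_i(t)=\alpha_iu_i(t-1)+(1-\alpha_i)\beta_i<1$, because $u_i(t-1)<1$ and $\beta_i\le1$.
- If $g_i=0$ and $\alpha_i=0$, then $u_i(t)=\beta_i=u_i(t-1)<1$, because $l\ge2$.

This again contradicts the choice of $\mathcal C$.

*Case (ii).* Let $N(t)$ be the vector of spike counts. By Step 1 there is $C\ge0$ with
$$u_i(t)\le C+[J^+N(t-1)]_i-N_i(t-1).$$
Whenever $i$ fires, this gives $N_i(t)\le C+[J^+N(t)]_i$. By monotonicity the inequality holds at all times. Hence $N(t)\le C(\mathbf I-J^+)^{-1}\mathbf 1$.

**Step 4: no decoder can track.** Suppose every finite slow prefix had a slow extension causing a further spike. Concatenating such extensions would give a slow stream with infinitely many spikes, contrary to Step 3. So there is a prefix after which every slow continuation is silent.

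Choose two continuations that settle at points whose values of $f$ differ by more than $2\epsilon$. They produce identical spike trains, so the decoder's error exceeds $\epsilon$ on one of them. This contradiction proves the lower bound.

**Sharpness.** Use two *detectors* of the form (2), with $\alpha=\frac12$, initial trace $1$, and drives
$$1\pm\tfrac6\epsilon\big(x(t)-x(t-1)\big).$$
These are standard neurons with three-tap encoders. A detector fires exactly when $\pm\frac6\epsilon(x(t)-x(t-1))\ge n^-(t)$. Their traces lie in $(0,2]$, so they never fire together.

For each point $\theta$ of a grid of spacing $\epsilon/3$ in $[-1,1]$, starting at $-1$, add a *comparator* with $\alpha=0$ and potential
$$x(t)-\theta-2+3(s_++s_-)(t-1),$$
where $s_\pm$ are the detector spikes. It fires exactly when a detector fired on the previous tick and $x(t)\ge\theta$. On those ticks the comparators reveal $x$ to within $\epsilon/3$. The decoder outputs the ReLU of the latest such sample, and $0$ initially.

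Let $t_0\le t$ be the latest sampling tick, or $0$ if there is none. No detector fired strictly between $t_0$ and $t$. So the step of $x$ at any time $t_0+j<t$, with $j\ge1$, is less than $\frac\epsilon6\,2^{1-j}$. These steps total at most $\epsilon/3$, and the step at time $t$ is at most $\epsilon/3$. The error is thus at most $\epsilon$.

At speed $v$, a detector that has fired has $n^-\ge2^{-j}$ after $j$ ticks. It cannot fire again before $\log_2(\epsilon/(6v))$ ticks have passed. Each detector spike causes $O(1/\epsilon)$ comparator spikes, so $r(v)=O(1/\log(1/v))$. ∎

### B.7 Proof of Theorem 3.1

Fix a unit $i$. Its neurons 1 and 2 never fire together.

**Step 1: the rectifier.** Define
$$E_3=n_1^--n_3-n_4,\qquad E_4=n_2^--n_3-n_4,\qquad E_5=n_2^--n_5.$$
We claim that $\max\{E_3,E_4\}$ and $E_5$ always lie in $[-\frac12,\frac12)$. Both vanish at time $0$. At time $t$, neurons 3, 4 and 5 compare with $\frac12$ the respective quantities
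$$\alpha(E_3+s_1)(t-1),\qquad\alpha(E_4+s_2)(t-1),\qquad\alpha(E_5+s_2)(t-1).$$
By induction, neuron 3 can fire only just after neuron 1, and neurons 4 and 5 only just after neuron 2. In particular, 3 and 4 never fire together.

Each tested quantity is below $\frac32$, so a neuron that fires leaves its own $E$ in $[-\frac12,\frac12)$. A neuron that does not fire leaves its $E$ below $\frac12$. If neither 3 nor 4 fires, then $\max\{E_3,E_4\}$ is at least $\alpha$ times its previous value, hence at least $-\frac12$. The same holds for $E_5$ when neuron 5 does not fire. This proves the claim.

Now $\hat h_i/q_i-(n_1^--n_2^-)^+=E_5-\max\{E_3,E_4\}$ and $\hat h_i-\hat h_i^-=q_i(s_3+s_4-s_5)$. Therefore
$$\big|\hat h_i/q_i-(n_1^--n_2^-)^+\big|<1,\qquad|\hat h_i-\hat h_i^-|(t)\le q_i(s_1+s_2)(t-1).\tag{9}$$
Moreover, the unit emits at most three times as many spikes as its neurons 1 and 2.

**Step 2: the signed pair.** Let $e=z-(n_1-n_2)$ and $e^-=z-(n_1^--n_2^-)$. Then $e(0)=0$, and
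$$e^-(t)=\alpha e(t-1)+\Delta z(t),\qquad q_i\,\Delta z(t)=\big[\alpha W(\hat h-\hat h^-)(t-1)+\Delta\xi(t)\big]_i.\tag{10}$$
The firing rules give $|e|=|e^-|-(s_1+s_2)$.

**Part (a).** Let $S_i$ count the spikes of neurons 1 and 2 by time $T$. Since
$$(s_1+s_2)(t)\le|e(t-1)|-|e(t)|+|\Delta z(t)|,$$
telescoping gives $S_i\le\sum_{t=1}^T|\Delta z(t)|$. By (9) and (10),
$$q_iS_i\le\sum_j|W_{ij}|\,q_jS_j+\sum_{t=1}^T|\Delta\xi_i(t)|.$$
Applying $\Gamma$ and Step 1 proves (a).

**Part (b).** By (9), (10) and the hypothesis, $|\Delta z|\le1$. By induction, $|e^-|<2$ and $|e|<1$. Then (9) gives
$$\big|\hat h-(W\hat h^-+\xi)^+\big|\le3q.$$
Replacing $\hat h^-$ with $\hat h$ costs at most $|W|q\le q$. Subtracting $h=(Wh+\xi)^+$ yields $|\hat h-h|\le4q+|W||\hat h-h|$, which proves (b).

**Part (c).** Let $y=Wh+\xi$, and let $\zeta$ be the comparison sequence. Since $\Gamma q\le\frac{50}{49}q$, part (b) and (9) give
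$$|q_iz-y_i|\le\big[|W|(4\Gamma q+q)\big]_i<q_i/8.$$
Hence $|z-\zeta/q_i|\le\frac14$.

Also $|\Delta y|\le|W||\Delta y|+|\Delta\xi|$, so $|\Delta y|\le\Gamma|\Delta\xi|\le q$. Each change of $\zeta$ therefore has size at most $\frac54q_i$.

Consider the potential
$$\Phi=\big(|\zeta/q_i-(n_1-n_2)|-\tfrac14\big)^+,\qquad\Phi(0)=0.$$
Within each tick, update $\zeta$ first and then apply the spike. A change of $\zeta$ raises $\Phi$ by at most $\frac54$. Just before a spike of neuron 1, we have $\zeta/q_i-(n_1^--n_2^-)\ge\frac34$. The spike lowers this quantity by $1$, and so lowers $\Phi$ by at least $\frac12$. Neuron 2 is symmetric. Thus $S_i\le\frac52N$, and the unit emits at most $3S_i\le8N$ spikes.

**Part (d).** Order the units by layer. Then $|K|$ is block triangular. Its diagonal blocks are $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for the pairs $\{1,2\}$ and $\{3,4\}$, and $0$ for neuron 5. Its spectral radius is $1$. ∎

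### B.8 Proof of Corollary 3.2

**Upper bound.** At speed $v$ we have $|\Delta\xi|\le C_1(v+1/\tau)\mathbf 1$, where $C_1$ depends only on $F$ and $b$. Take $q=\sigma\Gamma\mathbf 1$, so that $q-|W|q=\sigma\mathbf 1$. If $\sigma\ge C_1(\delta+1/\tau)$, Theorem 3.1(b) bounds the output error by $C_2\sigma$. Choose $\sigma=\epsilon/C_2$. Theorem 3.1(a) then gives the stated spike rate.

**Lower bound.** Build a stream in blocks of $l=\lceil3\epsilon/v\rceil\le4\epsilon/v$ ticks, each ending at $0$ or $3\epsilon$. In each block the stream can either stay at its level or move to the other level at speed $v$.

If either choice causes a spike during the block, make that choice. Otherwise the decoder gives the same output at the end of both choices. It then errs by at least $3\epsilon/2$ on one of them, and we make that choice. The second case occurs only finitely often, since the asymptotic error is at most $\epsilon$. Hence $r(v)\ge1/l\ge v/(4\epsilon)$. ∎
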